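# Which Minimizer Do AdaGrad, RMSprop and Adam Select in a Wide Neural Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparameterized neural network (NN) has many minimizers, and the optimizer decides which one is reached. Nonnenmacher, Reeb and Steinwart described this choice for adaptive methods, assuming that the adaptive matrices are nearly constant during training. We remove this assumption for AdaGrad, RMSprop and Adam with any positive damping parameter. Our results cover any depth, smooth and ReLU activations, and mini-batches. We then identify the minimizer: an NN of width $m$ follows a width-free recursion up to an error $\tilde O(m^{-1/2})$, uniformly over all training times. The limit can be nonlinear in the labels and can depend on the batch size even at infinite width. For undamped AdaGrad we prove convergence to a minimizer that is nearly closest to the initialization in the maximum norm.

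**Keywords:** Overparameterization · Adaptive optimization · Implicit bias

## 1 Introduction

A wide NN can fit its training set in many ways, and these fits disagree on test points. Gradient descent (GD) selects the one given by kernel interpolation with the neural tangent kernel (NTK) [2,3]. For updates $\theta_{t+1}=\theta_t-\eta D_tg_t$ with gradients $g_t$, Nonnenmacher, Reeb and Steinwart [1, Thms. 3 and 6] derived a closed form for the trained NN. They assume the concentration property
$$\|D_t-D\|\le O(m^{-1/2})\sup_u\|D_u\|\qquad\text{for all }t,\tag{1}$$
and leave its relaxation open.

Two questions remain. First, adaptive methods are designed to change $D_t$, so does the formula hold without (1)? Second, the formula contains the matrices $D_t$, which are known only after training. Can the minimizer be described without them?

Our contributions are the following:

- We prove linear convergence and the formula of [1] for AdaGrad, RMSprop and Adam, without (1) and at polynomial width (Thm. 1).
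- We determine the minimizer up to $\tilde O(m^{-1/2})$ from the data and the initial outputs alone (Thm. 2). The infinite-width dynamics was previously established for a fixed number of steps [4], which does not determine the minimizer.
- We give criteria, verified in an example, under which this minimizer differs from the GD minimizer and depends on the batch size. The batch-size effect, expected in [1] to shrink with overparameterization, then does not vanish as $m\to\infty$ (Thm. 3).
- For AdaGrad without damping, as defined in [1], we prove convergence and linearization (Thm. 4).

## 2 Background

**Network.** The training inputs $X=(x_1,\dots,x_N)$ are distinct points of the unit ball of $\mathbb R^d$, with labels $Y\in\mathbb R^N$. We fix a test point $x$ in this ball. The NN has $L\ge2$ layers of widths $m_0=d$, $m_1=\dots=m_{L-1}=m$ and $m_L=1$. In the fan-in NTK parametrization [2],
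$$A^0=x,\qquad h^l=\sigma\big(W^lA^{l-1}/\sqrt{m_{l-1}}+b^l\big),\qquad A^l=a(h^l),\qquad f_\theta=h^L .$$
The initialization $\theta_0\in\mathbb R^P$ is standard normal. The activation $a$ is either ReLU, with $a'(0)=0$, or *smooth*, meaning non-polynomial with bounded first and second derivatives.

Write $f_t=f_{\theta_t}$, $\phi_\theta=\nabla_\theta f_\theta$ (a row vector), $\phi_t=\phi_{\theta_t}$ and $\phi=\phi_0$. The parameters form $2L$ blocks $W^l,b^l$, and $P_j$ is the size of the block containing parameter $j$.

**Training.** Each epoch partitions the data into batches of size $N_b$. The partitions are arbitrary but independent of $\theta_0$. Let $S_t$ be diagonal, with entries $N/N_b$ on the $t$-th batch and zero elsewhere. For the squared loss, put
$$r_t=f_t(X)-Y,\qquad \rho_t=S_tr_t/N,\qquad g_t=\phi_t(X)^T\rho_t .$$
With $\pi_{tu}=(1-\beta_1)\beta_1^{t-u}$ and $c_t=(1-\beta_1^{t+1})^{-1}$, the update is
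$$\theta_{t+1}=\theta_t-\eta D_t\sum_{u\le t}\pi_{tu}g_u,\qquad D_t=c_t\operatorname{diag}_j\Big(1+\frac{P_j}{\varepsilon^2}\sum_{u\le t}w_{tu}g_{u,j}^2\Big)^{-1/2}.\tag{2}$$

| Method | $\beta_1$ | $\beta_2$ | $w_{tu}$ |
|---|---|---|---|
| (S)GD | $0$ | $0$ | $0$ |
| AdaGrad [6] | $0$ | $0$ | $1$ |
| RMSprop [7] | $0$ | in $[0,1)$ | $(1-\beta_2)\beta_2^{t-u}$ |
| Adam [8] | in $[0,1)$ | in $[0,1)$ | $(1-\beta_2)\beta_2^{t-u}/(1-\beta_2^{t+1})$ |

These are the usual methods with damping $\varepsilon/\sqrt{P_j}$, squared under the root, and learning rate $\eta\varepsilon/\sqrt{P_j}$. As in [4], this scaling keeps gradients and damping comparable as $m$ grows. Any $\varepsilon>0$ is allowed.

**Features.** Put $\psi_j=\sqrt{P_j}\,\partial_jf_{\theta_0}$, and let $\mu_m$ give mass $1/P_j$ to the index $j$. Then $\phi(x)\phi(x')^T=\int\psi(x)\psi(x')\,d\mu_m$.

On a list of $n$ distinct inputs, the limiting law of $\psi$ is defined by the following random vectors in $\mathbb R^n$. Let $\bar A^0$ list a uniformly chosen coordinate of the inputs, and let $\bar B^L=\mathbf 1$. For $1\le l<L$, take independent $\bar H^l\sim\mathcal N(0,\Sigma^l)$ and $\bar U^l\sim\mathcal N(0,\Gamma^l)$, where
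$$\bar A^l=a(\bar H^l),\qquad \bar B^l=a'(\bar H^l)\odot\bar U^l,$$
$$\Sigma^l=\sigma^2\big(\mathbb E[\bar A^{l-1}(\bar A^{l-1})^T]+\mathbf 1\mathbf 1^T\big),\qquad\Gamma^l=\sigma^2\mathbb E[\bar B^{l+1}(\bar B^{l+1})^T].$$
The measure $\mu$ is the sum, over $l\le L$, of the laws of $\sigma\bar B^l\odot\bar A^{l-1}$ and $\sigma\bar B^l$. The NTK is $\Theta=\int\psi\psi^Td\mu$.

Let $\lambda$ be the least eigenvalue among $\Sigma^2,\dots,\Sigma^L,\Gamma^1,\dots,\Gamma^{L-2}$. It is positive (App. B). By continuity and compactness, its values for $X$ and for all one-point lists have a common lower bound $\lambda_0>0$. In particular, $\Theta(X,X)\succeq\Sigma^L\succeq\lambda_0I$.

**Constants.** We regard $a,L,d,\beta_1$ as fixed. We write $u\lesssim v$ if $u\le C'(\log m)^Kv$, where $K$ depends only on $L$ and $C'$ is independent of $m$ and $t$. In Lemma 1 and Thm. 1, $C'$ is polynomial in the same quantities as the required width. Set $\omega_m=m^{-1/2}$ for smooth $a$ and $\omega_m=m^{-1/6}$ for ReLU.

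**Lemma 1.** *Fix $n$ distinct inputs and let $m\ge\mathrm{poly}(n,1/\lambda,\sigma,1/\sigma,1/\delta)$. With probability at least $1-\delta$, on these inputs:*

*(a) $\max_j|\psi_j|\lesssim1$. On each block, the second and fourth moments of $\psi$ under $\mu_m$ and $\mu$ differ by $\lesssim m^{-1/2}$.*

*(b) If $\|\theta-\theta_0\|\le\mathcal R$ and $1\le\mathcal R\le\sqrt m$, then $\|\phi_\theta-\phi\|\lesssim\mathcal R\omega_m$.*

Estimates like (b) are known [9,10]. We prove the lemma in App. B, together with the finer statements we need.

## 3 Impact of adaptive optimization

Define $f_t^{\rm lin}$ by $f_0^{\rm lin}=f_0$ and
$$f^{\rm lin}_{t+1}(x)=f^{\rm lin}_t(x)-\frac\eta N\phi(x)D_t\phi(X)^T\sum_{u\le t}\pi_{tu}S_u\big(f^{\rm lin}_u(X)-Y\big),\tag{3}$$
where the $D_t$ are those produced by the NN. For $\beta_1=0$, the closed forms in [1, Thms. 3 and 6] are the solution of (3).

**Theorem 1.** *For $\varrho\ge1$ there is $C=\mathrm{poly}(N,1/\lambda_0,\sigma,1/\sigma,1/\varepsilon,\varrho)$ with the following property. Let $\eta\le(1-\beta_2)/C$. For RMSprop and Adam with $N_b<N$, let also $1-\beta_2\le1/C$. Suppose $m\ge\mathrm{poly}(C,1/\eta,1/\delta)$. Then, with probability at least $1-\delta$, the bound $|r_0|\le\varrho$ implies:*

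*(a) $\theta_t$ converges, and $|r_t|\le16|r_0|e^{-\kappa t/8}$. Here $\kappa\ge\eta^2/C$ for AdaGrad and $\kappa\ge\eta/C$ for the other methods.*

*(b) $\sup_t|f_t(x)-f^{\rm lin}_t(x)|\lesssim\omega_m$.*

By Markov's inequality, $|r_0|\le\varrho$ holds with probability at least $1-\delta$ for some $\varrho=\mathrm{poly}(N,\sigma,|Y|,1/\delta)$.

Assumption (1) fails in this setting. For example, the gradient of the output bias is $\sigma$ times the mean residual of the batch. Its AdaGrad entry in $D_t$ therefore changes by an amount that does not shrink with $m$. The proof in App. A.1 shows instead that $\phi(X)D_t\phi(X)^T$ stays positive definite, however small individual entries of $D_t$ become.

Next we eliminate $D_t$. For a positive semidefinite $R\in\mathbb R^{N\times N}$, define the deterministic kernel
$$K_R(x,x')=\int\frac{\psi(x)\psi(x')}{\sqrt{1+\psi(X)^TR\,\psi(X)/\varepsilon^2}}\,d\mu .$$
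Starting from $F_0=f_0$, set
$$\begin{aligned}\bar\rho_t&=S_t(F_t(X)-Y)/N,\qquad \bar R_t=\sum_{u\le t}w_{tu}\bar\rho_u\bar\rho_u^T,\\ F_{t+1}(x)&=F_t(x)-\eta c_tK_{\bar R_t}(x,X)\sum_{u\le t}\pi_{tu}\bar\rho_u .\end{aligned}\tag{4}$$
This is the nonlinear kernel dynamics of Yang and Littwin [4], written out for (2). It involves the NN only through $f_0(X)$ and $f_0(x)$.

**Theorem 2.** *Let $\eta,\beta_2,\varrho$ be as in Thm. 1. If $|r_0|\le\varrho$, then $F_t$ converges to a function $F_\infty$ with $F_\infty(X)=Y$. For every $\delta>0$ and all sufficiently large $m$, with probability at least $1-\delta$, the bound $|r_0|\le\varrho$ implies*
$$\sup_{0\le t\le\infty}\Big(|f_t(x)-F_t(x)|+|f_t(x)-f_t^{\rm lin}(x)|\Big)\lesssim m^{-1/2}.$$
*This holds for both smooth and ReLU activations.*

The case $t=\infty$ identifies the minimizer. For AdaGrad, the whole $P$-dimensional optimizer state acts on predictions through the $N\times N$ matrix $\sum_{u\le t}\bar\rho_u\bar\rho_u^T$.

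The proof in App. A.2 shows that (4) is stable over infinite time and that the NN solves it approximately. For ReLU, Lemma 1(b) is too weak for this rate. We therefore use the solution of (4) to predict which neurons can change sign.

## 4 Impact of the method and the batch size

The change $F_\infty(x)-f_0(x)$ is a deterministic function $\Phi(r_0)$. Write $\Theta_X=\Theta(X,X)$. For GD,
$$\Phi^{\rm GD}(r_0)=-\Theta(x,X)\Theta_X^{-1}r_0 .$$
Put $\psi^\perp=\psi(x)-\Theta(x,X)\Theta_X^{-1}\psi(X)$ and define the symmetric trilinear form
$$\mathcal T(u,v,w)=\int\psi^\perp\,(u^T\psi(X))(v^T\psi(X))(w^T\psi(X))\,d\mu .$$

Call two training procedures *separated* if, for every $Y$, there is $c>0$ such that the following holds for all large $m$. Started from the same $\theta_0$, with probability at least $c$ both converge and their final predictions at $x$ differ by at least $c$.

**Theorem 3.** *Fix a sufficiently small $\eta$, independent of $m$.*

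*(a) Suppose $\mathcal T\ne0$. Then full-batch AdaGrad, RMSprop and Adam are each separated from GD, and their maps $\Phi$ are nonlinear.*

*(b) Suppose $\mathcal T(\Theta_X^{-1}e_i,e_i,e_i)\neq0$ for some coordinate vector $e_i$. Then two AdaGrad runs with different batch sizes, each repeating a fixed sequence of batches, are separated.*

In case (a), no label-independent kernel describes the adaptive minimizer, because kernel interpolation is affine in $Y$. The proof is in App. A.3.

**Example 1.** Take ReLU, $L=2$, $d=\sigma=1$, $X=(1,-1)$ and $x=0$. The preactivations $H_1,H_2$ are independent $\mathcal N(0,2)$ variables, and $H_x=(H_1+H_2)/2$. Let $I_i=1_{H_i>0}$, and let $U$ be an independent standard normal. The four blocks of $(\psi_1,\psi_2,\psi_x)$ are
$$U(I_1,-I_2,0),\qquad U(I_1,I_2,I_x),\qquad(a(H_1),a(H_2),a(H_x)),\qquad(1,1,1).$$
Gaussian integration gives $\Theta_{11}=3$, $\Theta_{12}=1+\frac1\pi$ and $\Theta_{x1}=\frac74+\frac1{2\pi}$. Hence $\psi^\perp=\psi_x-\frac{7\pi+2}{16\pi+4}(\psi_1+\psi_2)$. The required fourth moments are:

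| $\psi_1^4$ | $\psi_1^3\psi_2$ | $\psi_1^2\psi_2^2$ | $\psi_x\psi_1^3$ | $\psi_x\psi_1^2\psi_2$ |
|---|---|---|---|---|
| $10$ | $1+\frac4\pi$ | $\frac72$ | $\frac{35}8+\frac5{2\pi}$ | $\frac94+\frac2\pi$ |

Thus $\mathcal T(e_1,e_1,e_1)<-0.25$ and $\mathcal T(e_2,e_1,e_1)>0.33$. The vector $\Theta_X^{-1}e_1$ is a positive multiple of $(3,-1-\frac1\pi)$, so both hypotheses of Thm. 3 hold.

## 5 Beyond positive damping

The AdaGrad method of [1] has one global learning rate and no damping:
$$\theta_{t+1,j}=\theta_{t,j}-\eta\,g_{t,j}/s_{t,j},\qquad s_{t,j}^2=\sum_{u\le t}g_{u,j}^2.\tag{5}$$
Its adaptive matrices have no width-independent bound. We consider full batches and a smooth activation satisfying
$$\Pr\big(\min\{|a(sZ)|,|a'(sZ)|\}\le\tau\big)\le C\tau^c,\qquad Z\sim\mathcal N(0,1).\tag{6}$$
Here $c,C>0$ must be uniform for $s$ in compact subsets of $(0,\infty)$. Tanh, sigmoid and softplus satisfy (6). We also assume that no input coordinate vanishes on all of $X$, since otherwise (5) is undefined.

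**Theorem 4.** *For Lebesgue-almost every $Y$ and every $\delta>0$, there is $C$ such that the following holds for $m\ge C$ with probability at least $1-\delta$. We have $g_{\min}:=\min_j|g_{0,j}|\ge m^{-C}$. For every $\eta\le g_{\min}/C$, the iteration (5) converges, and for all $t$*
$$|r_t|\le|r_0|e^{-\eta^2Pt/C},\qquad\|\theta_t-\theta_0\|_\infty\le\frac{C\log m}{\sqrt P},$$
$$|f_t(x)-f_0(x)-\phi(x)(\theta_t-\theta_0)|\lesssim m^{-1/2}.$$
*The constants do not depend on $\eta$.*

By Lemma 1, every minimizer has Euclidean distance at least $\min\{1,|r_0|/C\}$ from $\theta_0$. Its distance in the maximum norm is therefore at least of order $P^{-1/2}$. So (5) finds a minimizer within a logarithmic factor of the closest one in that norm. The proof is in App. A.4.

## 6 Related work

Besides [1], the closest work is that of Yang and Littwin [4]. Under smoothness assumptions, they derive infinite-width limits for general entrywise optimizers and architectures, keeping the training time fixed. The limiting dynamics (4) is theirs. We add its convergence and its validity up to $t=\infty$, with a rate and including ReLU. A related kernel for sign descent appears in [11].

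Gao [5] proves linear convergence of full-batch and mini-batch Adam for two-layer tanh networks, at much smaller widths than ours. That result requires large damping, which in the full-batch case keeps the normalized preconditioner between $\frac12I$ and $I$. It does not identify the minimizer. Wu, Du and Ward [12] treat a scalar adaptive step size. For linear models, [13] gives examples in which adaptive and GD minimizers differ, and [14] bounds this difference for memoryless preconditioners. The role of $\beta_2$ near one for mini-batch Adam is studied in [15].

Our proofs use several known devices:

- Gaussian conditioning, as in [4,16];
- layerwise Gaussian coupling, as in [17];
- an auxiliary iterate that absorbs momentum, as in [5];
- the logarithmic bound on normalized AdaGrad steps [18].

## 7 Discussion

For the standard damped adaptive methods, the description in [1] needs no concentration assumption, and the minimizer is given by (4).

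Some limitations remain. Our error bounds contain logarithmic factors that the bound stated in [1] does not. The constant in Thm. 2 is not claimed to be polynomial in $N$. As in [1], the learning rate must be small. For zero damping we prove convergence and linearization, but neither (3) nor a width-free limit.

## Appendix A. Proofs and technical lemmas

Constants $C$ may change from line to line. For a scalar sequence $\gamma=(\gamma_u)$ and a residual sequence $(r_u)$, write
$$\Lambda_t(\gamma)=\Big(1+\varepsilon^{-2}\sum_{u\le t}w_{tu}\gamma_u^2\Big)^{-1/2},\qquad q_t=\sum_{u\le t}\pi_{tu}S_ur_u .$$
Since $0\le w_{tu}\le1$, the gradient and Hessian of $\Lambda_t$ are bounded uniformly in $t$. We will repeatedly use the recursion
$$r_{t+1}=r_t-M_tq_t+\xi_t.\tag{7}$$

### A.1 Proof of Thm. 1

Apply Lemma 1 to $X$ and, separately, to $x$. Put $\gamma_{t,j}=\sqrt{P_j}\,g_{t,j}$. The residuals of the NN satisfy (7) with
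$$M_t=\frac\eta N\phi(X)D_t\phi(X)^T=\frac{\eta c_t}N\int\psi(X)\psi(X)^T\Lambda_t(\gamma)\,d\mu_m,$$
$$\xi_t=\big[f_{t+1}-f_t-\phi\,(\theta_{t+1}-\theta_t)\big]-\eta\,\phi D_t\sum_{u\le t}\pi_{tu}(\phi_u-\phi)(X)^T\rho_u.\tag{8}$$
We use (8) to define $\xi_t$ at $x$ as well.

Suppose $\theta_0,\dots,\theta_T$ lie in the ball of radius $\mathcal R$ around $\theta_0$. On this ball, $\|\phi_\theta-\phi\|\le\omega$ for some $\omega\lesssim\mathcal R\omega_m$. Integrating along the update segments gives, for $t<T$,
$$\|\gamma_t-\psi(X)^T\rho_t\|_{L^2(\mu_m)}\le\omega|r_t|,\qquad|\xi_t|\le C\omega\sum_{u\le t}\pi_{tu}|r_u|.$$
For ReLU, the chain rule holds almost everywhere on a segment, because the preactivations are piecewise polynomial along it.

Take $\mathcal R=1+C\eta/\kappa$, with $\kappa$ from Lemma 2 below. At the stated width $C\omega\le\omega_*$, so Lemma 2 gives the residual bound for $t\le T$. Hence $\|\theta_{t+1}-\theta_t\|\le C\eta e^{-\kappa t/8}$ for $t\le T$, and $\theta_{T+1}$ also lies in the ball. Induction proves (a).

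The difference $e_t=f_t(X)-f_t^{\rm lin}(X)$ solves (7) with the same $M_t,\xi_t$ and with $e_0=0$. Lemma 3 gives $\sum_t|e_t|\le C\kappa^{-1}\sum_t|\xi_t|$. Summing the increments at $x$ yields
$$\sup_t|f_t(x)-f_t^{\rm lin}(x)|\le C\kappa^{-1}\sum_t|\xi_t|.\tag{9}$$
The right side is at most $C\omega/\kappa^2$, which proves (b). ∎

**Lemma 2.** *Let $\nu$ have mass $2L$, and let $\psi$ take values in $\mathbb R^N$, with $\int|\psi|^4d\nu\le C$ and $\int\psi\psi^Td\nu\succeq\lambda_0I/2$. Let $|r_0|\le\varrho$, and let $\eta,\beta_2$ be as in Thm. 1. There are $\kappa$ as in that theorem and $\omega_*=\kappa/C$ with the following property. Suppose that (7) holds for $t<T$, with*
$$M_t=\frac{\eta c_t}N\int\psi\psi^T\Lambda_t(\gamma)\,d\nu,\qquad\|\gamma_t-\psi^T\rho_t\|_{L^2(\nu)}\le\omega_*|r_t|,\qquad|\xi_t|\le\omega_*\sum_{u\le t}\pi_{tu}|r_u| .$$
*Then $|r_t|\le16|r_0|e^{-\kappa t/8}$ for $t\le T$, and $(M_t)_{t<T}$ satisfies the hypotheses of Lemma 3.*

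**Proof.** We use induction on $T$ and assume the residual bound for $t<T$. Norms of functions are in $L^2(\nu)$. Let $s_t^2=\sum_uw_{tu}\gamma_u^2$. Since $\|\gamma_t\|\le Ce^{-\kappa t/8}$, we have $\|s_t\|\le C/\sqrt\kappa$ for AdaGrad and $\|s_t\|\le C$ otherwise. These constants do not depend on $\kappa\le1$.

*Eigenvalues.* Clearly $M_t\preceq\bar\kappa I$ with $\bar\kappa=C\eta$. For a unit vector $z$, put $y=z^T\psi$. Cauchy–Schwarz and $1/\Lambda_t\le1+s_t/\varepsilon$ give
$$\frac{\lambda_0^2}4\le\int y^2\Lambda_t\,d\nu\int y^2(1+s_t/\varepsilon)\,d\nu\le C(1+\|s_t\|)\int y^2\Lambda_t\,d\nu .$$
For AdaGrad this gives $M_t\succeq(\eta\sqrt\kappa/C_1)I$ for a constant $C_1$, and we choose $\kappa=\eta^2/C_1^2$. For the other methods it gives $M_t\succeq(\eta/C_1)I$, and we choose $\kappa=\eta/C_1$. In both cases $M_t\succeq\kappa I$. For small $\eta$, also $\bar\kappa\le c_*$ and $\bar\kappa^3\le c_*\kappa$.

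*Variation.* For AdaGrad and GD, $M_t$ is nonincreasing in the semidefinite order. Its total variation is thus at most $\operatorname{tr}M_0\le C\eta$.

For RMSprop and Adam, define $\tilde s_t$ like $s_t$ but with the RMSprop weights. Then $\|s_t-\tilde s_t\|\le C\beta_2^t$, so
$$\|M_{t+1}-M_t\|\le C\eta\big(\beta_1^t+\beta_2^t+\|\tilde s_{t+1}-\tilde s_t\|\big).$$
The identity $\tilde s_{t+1}^2-\tilde s_t^2=(1-\beta_2)(\gamma_{t+1}^2-\tilde s_t^2)$ bounds the last norm by $C\sqrt{1-\beta_2}$. For full batches, the triangle inequality in weighted $\ell^2$ instead bounds it by
$$\max_{u\le t}\|\gamma_{u+1}-\gamma_u\|+C\beta_2^{t/2}\le C(\eta+\omega_*+\beta_2^{t/2}).$$
In either case, the geometric terms contribute at most $C\eta/(1-\beta_2)\le c_*$ to the total variation. The other terms contribute at most $c_*\kappa$ per step.

*Conclusion.* Lemma 3 now applies. For small $\kappa$ we have $\sum_u\pi_{tu}e^{-\kappa u/8}\le2e^{-\kappa t/8}$. Therefore
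$$|r_T|\le(8+C\omega_*/\kappa)|r_0|e^{-\kappa T/8},$$
and a sufficiently small ratio $\omega_*/\kappa$ closes the induction. ∎

**Lemma 3.** *There is $c_*=1/\mathrm{poly}(N)$ with the following property. Let $(M_t)_{t<T}$ be symmetric, with $\kappa I\preceq M_t\preceq\bar\kappa I$, $\bar\kappa\le c_*$ and $\bar\kappa^3\le c_*\kappa$. Suppose that*
$$\sum_{v=u}^{t-1}\|M_{v+1}-M_v\|\le c_*(1+\kappa(t-u))\qquad(u\le t<T).$$
*Then every solution of (7) satisfies, for $t\le T$,*
$$|r_t|\le8e^{-\kappa t/4}|r_0|+8\sum_{u<t}e^{-\kappa(t-1-u)/4}|\xi_u| .$$

**Proof.** Set $M_T=M_{T-1}$. By linearity, it suffices to treat $\xi=0$, starting at a time $u$ with $q_{u-1}=0$. The matrices $E_t=\sum_{v<t}(S_v-I)$ vanish at the end of each epoch, so $\|E_t\|\le N$. Define
$$y_t=E_tr_t-\frac{\beta_1}{1-\beta_1}q_{t-1},\qquad z_t=r_t+M_ty_t .$$
From $q_t=\beta_1q_{t-1}+(1-\beta_1)S_tr_t$ we obtain $q_t=r_t+y_{t+1}-y_t+E_{t+1}M_tq_t$. Consequently,
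$$z_{t+1}=(I-M_t)z_t+M_t(M_ty_t-E_{t+1}M_tq_t)+(M_{t+1}-M_t)y_{t+1}.$$

Let $V_t=\max\{|z_t|,|q_{t-1}|/(4N)\}$. For small $c_*$ we have $|r_t|\le2V_t$. This gives
$$|q_t|/(4N)\le\tfrac{1+\beta_1}2V_t,\qquad |y_t|+|y_{t+1}|\le CV_t .$$
Convexity, applied in an eigenbasis of $M_t$, shows that $|(I-M_t)z+M_ty|^2\le(1-\kappa)|z|^2+\bar\kappa|y|^2$. Hence
$$|z_{t+1}|\le\Big(\sqrt{1-\kappa+C\bar\kappa^3}+C\|M_{t+1}-M_t\|\Big)V_t .$$
It follows that $V_{t+1}\le(1-\kappa/3+C\|M_{t+1}-M_t\|)V_t$. Multiplying these inequalities gives $V_t\le2e^{-\kappa(t-u)/4}V_u$. Finally, $V_u\le2|r_u|$. ∎

### A.2 Proof of Thm. 2

Constants may now depend on everything except $m$ and $t$. Lemma 2 with $\nu=\mu$ and $\xi=0$ shows that the residuals of (4) decay geometrically. Thus $F_t$ converges and interpolates in the limit. For the error bound, apply Lemmas 4 and 5 of App. B to $X\cup\{x\}$.

*Step 1: stability.* Put $R_t=\sum_uw_{tu}\rho_u\rho_u^T$, using the residuals of the NN. The defect of the NN in (4) is
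$$\zeta_t=f_{t+1}-f_t+\frac{\eta c_t}NK_{R_t}(\cdot,X)q_t .$$
Let $e_t=f_t(X)-F_t(X)$ and $\mathcal E_t=\sum_{u\le t}|e_u|$. The kernel $K_R$ is Lipschitz in $R$, and $\|R_t-\bar R_t\|\le C\mathcal E_t$. So $e_t$ solves (7) with the matrices belonging to (4) and a forcing term of size at most $|\zeta_t|+Ce^{-\kappa t/8}\mathcal E_t$. Lemma 3 gives
$$\mathcal E_t\le C\sum_u|\zeta_u|+C\sum_{u<t}e^{-\kappa u/8}\mathcal E_u .$$
Apply Grönwall's inequality and sum the increments at $x$. This yields
$$\sup_t|f_t-F_t|\le C\sum_t|\zeta_t|.\tag{10}$$

*Step 2: reduction to three estimates.* We have $|\xi_t|+|\zeta_t|\le Ce^{-\kappa t/8}$. Thus times $t\ge T:=\lceil C\log m\rceil$ contribute $O(1/m)$ to (9) and (10).

Put $\gamma_u^\circ=\psi(X)^T\rho_u$. By (8) and Lemma 4(b), it suffices to bound the following quantities by $\lesssim m^{-1/2}$ for $u\le t\le T$:
$$\begin{aligned}
\mathrm{(I)}&\quad f_t-f_0-\phi\,(\theta_t-\theta_0),\\
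\mathrm{(II)}&\quad \phi D_t(\phi_u-\phi)^T,\\
\mathrm{(III)}&\quad \int\psi\psi^T\big(\Lambda_t(\gamma)-\Lambda_t(\gamma^\circ)\big)\,d\mu_m .
\end{aligned}$$
For ReLU, let $k$ be the largest number of neurons in a layer whose sign differs from its initial sign, over all inputs and $t\le T$. For smooth $a$, set $k=0$. By Lemma 5, all three quantities are $\lesssim\omega:=\sqrt{(1+k)/m}$.

This completes the smooth case. For ReLU, it gives the preliminary bound $\sup_t|e_t|\lesssim\omega$.

*Step 3: counting sign changes.* The functions $\bar\gamma_u=\psi(X)^T\bar\rho_u$ are measurable with respect to the $\sigma$-field $\mathcal G$ of Lemma 4. They satisfy $\|\bar\gamma_u\|_\infty\lesssim1$ and
$$\|\gamma_u-\bar\gamma_u\|_{L^2(\mu_m)}+\|\gamma_u^\circ-\bar\gamma_u\|_{L^2(\mu_m)}\lesssim\omega.\tag{11}$$
For $t\le T$, define the $\mathcal G$-measurable displacement
$$\bar\Delta_j=-\frac\eta{\sqrt{P_j}}\sum_{s<t}c_s\Lambda_s(\bar\gamma_j)\sum_{u\le s}\pi_{su}\bar\gamma_{u,j}.$$
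The same expression with $\gamma$ in place of $\bar\gamma$ equals $\theta_t-\theta_0$. Since $\Lambda_s$ is bounded and Lipschitz, we get $|\bar\Delta_j|\lesssim P_j^{-1/2}$ and $\|\theta_t-\theta_0-\bar\Delta\|\lesssim\omega$.

Fix an input, and use the notation of App. B with $\theta=\theta_t$. The derivative of $h^l$ in direction $\bar\Delta$ is
$$\dot h^l=\sum_{p\le l}J^{l,p}\,\bar\Delta^pZ^p,$$
where $\bar\Delta^p$ is the part of $\bar\Delta$ belonging to $V^p$. The vectors $\bar\Delta^pZ^p$, $p<L$, are $\mathcal G$-measurable and have entries $\lesssim m^{-1/2}$. Lemma 4(c) gives $\|\dot h^l\|_\infty\lesssim m^{-1/2}$ for $l<L$.

The remainder $v^l=\Delta h^l-\dot h^l$ satisfies $\|v^1\|\lesssim\omega$ and
$$v^{l+1}=(\Delta V^{l+1}-\bar\Delta^{l+1})Z^{l+1}+\frac\sigma{\sqrt m}\Big[W^{l+1}\big(\Delta A^l-a'(h^l)\odot\dot h^l\big)+\Delta W^{l+1}\Delta A^l\Big].$$
By Lemma 4(a), only $\lesssim\sqrt m$ neurons have $|h^l_\alpha|\le\|\dot h^l\|_\infty$. Comparing with $a(h^l+\dot h^l)$ therefore gives
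$$\|\Delta A^l-a'(h^l)\odot\dot h^l\|\lesssim\|v^l\|+m^{-1/4}.$$
By induction, $\|v^l\|\lesssim\omega+m^{-1/4}$.

For any $\tau>0$, a sign change requires $|h^l_\alpha|\le\|\dot h^l\|_\infty+\tau$ or $|v_\alpha^l|>\tau$. Hence
$$k\lesssim\sqrt m+m\tau+\frac{k+\sqrt m}{m\tau^2}.$$
Choose $\tau$ to be $m^{-1/2}$ times a sufficiently large power of $\log m$, and absorb the term containing $k$ on the right. We obtain $k\lesssim\sqrt m$ and $\omega+\|v^l\|\lesssim m^{-1/4}$.

*Step 4: the three estimates for ReLU.* By (13),
$$|\mathrm{(I)}|\lesssim m^{-1/2}\big(1+km^{-1/2}+\sqrt k\,m^{-1/4}\big)\lesssim m^{-1/2}.$$

In (II), replace $\Lambda_t(\gamma)$ by $\Lambda_t(\bar\gamma)$. In (III), replace the difference by $\nabla\Lambda_t(\bar\gamma)\cdot(\gamma-\gamma^\circ)$. By (11) and Lemma 5, both errors are $\lesssim\omega^2\lesssim m^{-1/2}$.

What remains is a combination, with bounded coefficients, of $O(T)$ integrals $\int\chi\,\Delta\psi\,d\mu_m$. Here $\Delta\psi$ is the change of the features at one input and one time. Each $\chi$ is an entry of $\psi\Lambda_t(\bar\gamma)$ or of $\psi\psi^T\partial_u\Lambda_t(\bar\gamma)$. These $O(T^2)$ functions are $\mathcal G$-measurable and bounded by $\lesssim1$.

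On the block $W^l$,
$$\Delta\psi_{\alpha\beta}=\sigma\big(\Delta B^l_\alpha A^{l-1}_\beta+B^l_{\theta,\alpha}\Delta A_\beta^{l-1}\big).$$
The second term contributes $\lesssim m^{-1/2}$ by Lemma 5. The first term and the bias block contribute $\langle z,\Delta B^l\rangle/m$, where $z$ is $\mathcal G$-measurable and $\|z\|_\infty\lesssim1$. This contribution vanishes for $l=L$.

For $l<L$, write $\Delta B^l=\Delta a'(h^l)\odot U_\theta^l+a'(h^l)\odot\Delta U^l$. The first summand has $\ell^1$-norm at most $k\|U^l\|_\infty+\sqrt k\|\Delta U^l\|\lesssim\sqrt m$. Inserting (14) into the second gives
$$\big|\langle z,\Delta B^l\rangle-\langle J^{l+1,l}z,\Delta B^{l+1}\rangle\big|\lesssim\sqrt m,$$
where the second inner product is absent for $l=L-1$. By Lemma 4(c), all propagated vectors $J^{p,l}z$, $p<L$, have entries $\lesssim1$. We can therefore iterate and obtain $|\langle z,\Delta B^l\rangle|\lesssim\sqrt m$. This bounds (II) and (III). ∎

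### A.3 Proof of Thm. 3

Put $p_t=\sum_u\pi_{tu}\bar\rho_u$. Summing (4) and using $F_\infty(X)=Y$ gives
$$\Phi(r_0)-\Phi^{\rm GD}(r_0)=-\eta\sum_tc_t\int\frac{\psi^\perp\,\psi(X)^Tp_t}{\sqrt{1+\psi(X)^T\bar R_t\psi(X)/\varepsilon^2}}\,d\mu .$$
For $|r_0|\le1$, Lemma 2 gives $\sum_t|p_t|=O(|r_0|)$ and $\sup_t\|\bar R_t\|=O(|r_0|^2)$.

Let hats denote the solution of (4) with $K_R$ replaced by $\Theta$. The matrices $\eta c_t\Theta_X/N$ satisfy the hypotheses of Lemma 3, so $\sum_t|\bar\rho_t-\hat\rho_t|=O(|r_0|^3)$. Expand the root and use $\int\psi^\perp\psi(X)\,d\mu=0$. This gives
$$\Phi-\Phi^{\rm GD}=\mathcal C(r_0)+O(|r_0|^5),\qquad\mathcal C(r_0)=\frac\eta{2\varepsilon^2}\sum_t\sum_{u\le t}c_tw_{tu}\,\mathcal T(\hat p_t,\hat\rho_u,\hat\rho_u),$$
where $\mathcal C$ is a cubic form.

Suppose two procedures have different cubic forms. Then their maps $\Phi$ differ by at least a positive constant on a nonempty open subset of the unit ball. The law of $r_0$ converges to the nondegenerate Gaussian $\mathcal N(-Y,\Sigma^L)$ (App. B). Thm. 2, with $\varrho=1$ and small $\delta$, then shows that the procedures are separated. It remains to compare the cubic forms.

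*(a)* Work in an eigenbasis of $\Theta_X$, with eigenvalues $\lambda_i$. The $i$-th component of $\hat r_t$ is $\alpha_tr_{0,i}$, where $\alpha_0=1$ and
$$\alpha_{t+1}=\alpha_t-\frac{\eta c_t\lambda_i}N\sum_u\pi_{tu}\alpha_u .$$
For small $\eta$, induction gives $\alpha_{t+1}\ge\frac{1+\beta_1}2\alpha_t>0$, because the earlier inequalities imply $\sum_u\pi_{tu}\alpha_u\le2\alpha_t$. Thus $\mathcal C(r)=\sum c_{ijk}\mathcal T_{ijk}r_ir_jr_k$ with all $c_{ijk}>0$. Since $\mathcal T$ is symmetric and nonzero, $\mathcal C\ne0$. The cubic form of GD is zero, and both claims follow.

*(b)* For AdaGrad, $\eta\sum_{t\ge u}\hat\rho_t=\Theta_X^{-1}\hat r_u$. Hence
$$2\varepsilon^2\mathcal C(r_0)=\sum_u\mathcal T(\Theta_X^{-1}\hat r_u,\hat\rho_u,\hat\rho_u).$$
One epoch multiplies $\hat r$ by $I-\eta\Theta_X/N_b+O(\eta^2)$, so $|\hat r_t|\le Ce^{-\eta t/C}|r_0|$ uniformly for small $\eta$. By dominated convergence, as $\eta\to0$,
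$$2\varepsilon^2\eta\,\mathcal C(r_0)\to\int_0^\infty \mathcal Q(e^{-s\Theta_X/N}r_0)\,ds,\qquad \mathcal Q(r)=\frac1{NN_b}\sum_{\mathcal B}\mathcal T(\Theta_X^{-1}r,r_{\mathcal B},r_{\mathcal B}).$$
The sum runs over the batches of an epoch, and $r_{\mathcal B}$ is $r$ with its entries outside $\mathcal B$ set to zero.

Differentiating the limit along the flow $e^{-s\Theta_X/N}$ recovers $-\mathcal Q$. The value $\mathcal Q(e_i)=\mathcal T(\Theta_X^{-1}e_i,e_i,e_i)/(NN_b)$ differs between batch sizes. So the limits differ, and the cubic forms differ for all small $\eta$. ∎

### A.4 Proof of Thm. 4

*Step 1: the initial gradient.* For each parameter $j$, choose a training input $x_i$. If $j$ belongs to $W^1$, choose it with the corresponding input coordinate nonzero. Up to a nonzero constant, $\psi_j(x_i)$ is a product of at most three factors of the forms $U^l_{\alpha i}$, $a'(H^l_{\alpha i})$ and $a(H^{l-1}_{\beta i})$.

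Each $H^l_{\alpha i}$ and $U^l_{\alpha i}$ is conditionally Gaussian. With probability tending to one, all these conditional variances lie in a fixed compact subset of $(0,\infty)$; see the end of the proof of Lemma 4. By (6) and a union bound, there is $K$ such that all chosen derivatives satisfy $|\partial_jf_{\theta_0}(x_i)|\ge m^{-K}$ with probability tending to one.

The gradient $g_{0,j}$ is affine in the label $y_i$, with slope $-\partial_jf_{\theta_0}(x_i)/N$. For $Y$ uniform on any unit cube,
$$\Pr\big(\exists j:\ |g_{0,j}|<m^{-4}|\partial_jf_{\theta_0}(x_i)|\big)\le2NPm^{-4}=O(m^{-2}).$$
This is summable in $m$. By Fubini's theorem, for almost every fixed $Y$ the corresponding probability over $\theta_0$ tends to zero. This proves $g_{\min}\ge m^{-C}$.

*Step 2: decay of the loss.* Let $\ell_t=|r_t|^2/(2N)$ and $\bar\eta=\eta^2P$. With the required probability, $\ell_0\le C$. Since $g_{\min}\le\|g_0\|/\sqrt P$, the step-size condition gives $\bar\eta\le1$. Every step therefore has Euclidean length at most one.

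Consider the steps up to the first exit from the ball of radius $C_2\log m$ around $\theta_0$. For large $m$, Lemma 5 shows that the loss gradient is $C$-Lipschitz on this ball enlarged by one. Here and below, $C$ is independent of $C_2$.

The block $W^2$ contains at least $P/C$ parameters, and its limiting Gram matrix is positive definite (App. B). Apply Hölder's inequality $\mathbb E|y|\ge(\mathbb Ey^2)^{3/2}(\mathbb Ey^4)^{-1/2}$ to $y=\psi(X)^Tr_t$ on this block. Together with Lemma 1, it gives
$$\|g_t\|_1\ge\sqrt P\,|r_t|/C.$$

Since $\eta/s_{t,j}\le1/C$, the descent inequality gives $\ell_{t+1}\le\ell_t-\frac\eta2\sum_jg_{t,j}^2/s_{t,j}$. Using $s_{t,j}-s_{t-1,j}\le g_{t,j}^2/s_{t,j}$ and summing over time yields $\sum_js_{t,j}\le2\ell_0/\eta$. By Cauchy–Schwarz,
$$\ell_{t+1}\le\ell_t-\frac{\eta\|g_t\|_1^2}{2\sum_js_{t,j}}\le(1-\bar\eta/C)\ell_t .$$
In particular, $s_{t,j}^2\le C/\bar\eta$.

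*Step 3: movement of one coordinate.* Let $t_1=\lfloor g_{\min}^2/(C_3\bar\eta)\rfloor$ with $C_3$ large. As long as $\|g_t-g_0\|\le g_{\min}/2$, step $t$ moves each coordinate by at most $3\eta/\sqrt{t+1}$. This gives $\|\theta_t-\theta_0\|\le6\sqrt{\bar\eta t}$. By the Lipschitz bound and induction, the condition persists for all $t\le t_1$. These steps move each coordinate by at most $C/\sqrt P$ in total, and
$$s_{t_1,j}\ge\tfrac12g_{\min}\sqrt{t_1+1}\ge g_{\min}^2/(C\sqrt{\bar\eta}).$$

The inequality $g_{t,j}^2/s_{t,j}^2\le\log(s_{t,j}^2/s_{t-1,j}^2)$ now gives $\sum_{t>t_1}g_{t,j}^2/s_{t,j}^2\le C\log m$. Let $t_2=C_4\bar\eta^{-1}\log m$. By Cauchy–Schwarz, the steps $t_1<t\le t_2$ move each coordinate by at most
$$\eta\sqrt{Ct_2\log m}\le C\log m/\sqrt P.$$
For large $C_4$, the remaining steps contribute at most
$$C\eta\sqrt{\bar\eta}\,g_{\min}^{-2}\sum_{t>t_2}e^{-\bar\eta t/C}\le C/\sqrt P .$$

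Every coordinate thus has path length at most $C\log m/\sqrt P$. For $C_2>C$, the exit never occurs and $\theta_t$ converges. The linearization bound follows from (13). ∎

## Appendix B. Wide NNs near their initialization

**Positivity.** We use the argument of [19]. Suppose $\sum_i\alpha_ia(w^Tx_i+b)=0$ for all $w,b$. Choose $w$ so that the numbers $t_i=w^Tx_i$ are distinct, and replace $w$ by $sw$. Mollify in $b$ and differentiate $p$ times at $s=0$. Since $a$ is not a polynomial, some mollification has a nonzero $p$-th derivative. Thus $\sum_i\alpha_it_i^p=0$ for all $p$, so $\alpha=0$.

This proves $\mathbb E[\bar A^1(\bar A^1)^T]\succ0$ and $\Sigma^2\succ0$. If $\Sigma^l\succ0$, then $\bar H^l$ has full support. As $a$ and $a'$ are nonconstant, both $a(\bar H^l)$ and $a'(\bar H^l)$ then have positive definite second-moment matrices. Hence $\Sigma^l\succ0$ for all $l\ge2$.

The entrywise product of a positive definite matrix and a positive semidefinite matrix with positive diagonal is positive definite. It follows that $\Gamma^{L-2},\dots,\Gamma^1$ and the Gram matrix of the block $W^2$ are positive definite.

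**Notation.** Fix $n$ distinct inputs. The matrices $H^l,A^l$ contain the initial preactivations and activations, one column per input. Put
$$V^l=[W^l\ \ b^l],\qquad Z^l=\sigma\begin{bmatrix}A^{l-1}/\sqrt{m_{l-1}}\\\mathbf 1^T\end{bmatrix},$$
so that $H^l=V^lZ^l$. The backward pass is
$$B^L=\mathbf 1^T,\qquad U^l=\frac\sigma{\sqrt{m_{l+1}}}(W^{l+1})^TB^{l+1},\qquad B^l=a'(H^l)\odot U^l.$$
The features of $W^l_{\alpha\beta}$ and $b^l_\alpha$ are $\sigma B^l_\alpha\odot A^{l-1}_\beta$ and $\sigma B^l_\alpha$. When an input is fixed, the same letters denote the corresponding columns, and $J^{l,p}=\partial h^l/\partial h^p$ at $\theta_0$.

**Lemma 4.** *For $m$ as in Lemma 1, each of the following holds with probability at least $1-\delta$.*

*(a) Lemma 1(a) holds and $\|W^l\|\lesssim\sqrt m$. For $l<L$, all entries of $H^l$ and $U^l$ are $\lesssim1$, and $\#\{\alpha:|H^l_{\alpha i}|\le\tau\}\lesssim m\tau$ for all $\tau\ge1/m$.*

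*(b) Replacing $\mu$ by $\mu_m$ changes $K_R$ by $\lesssim m^{-1/2}$, uniformly over any fixed bounded set of matrices $R\succeq0$.*

*(c) Let $\mathcal G$ be the $\sigma$-field constructed below, for which all $H^l,U^l$ are measurable. For a given family of at most $m$ $\mathcal G$-measurable vectors $z$, we have $\|J^{l,p}z\|_\infty\lesssim\|z\|_\infty$ for all $p\le l<L$ and all inputs.*

**Proof.** We use the standard bounds on entries and operator norms of Gaussian matrices, dividing $\delta$ among the events below. Given the preceding layers, $H^l_{\alpha i}$ is Gaussian with variance at least $\sigma^2$. Markov's inequality at dyadic values of $\tau$ gives the counting bound in (a).

*Forward pass.* For $l\ge2$, take a polar decomposition $Z^l=O^l(\hat\Sigma^l)^{1/2}$, where $O^l$ has orthonormal columns. Set
$$G^l=V^lO^l,\qquad\tilde V^l=V^l+(G'^l-G^l)(O^l)^T,$$
with fresh standard Gaussian matrices $G'^l$. Conditioning layer by layer shows that $V^1$ and all $G^l,\tilde V^l$ are independent standard Gaussian matrices. All $H^l,O^l$ are functions of $V^1$ and the $G$'s, and
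$$V^l=G^l(O^l)^T+\tilde V^l\Pi^l,\qquad\Pi^l=I-O^l(O^l)^T.\tag{12}$$

In this proof, bars denote matrices whose rows are independent copies of the vectors of Sect. 2. Put $\bar H^1=H^1$ and $\bar H^l=G^l(\Sigma^l)^{1/2}$.

Suppose $H^{l-1}-\bar H^{l-1}$ has entries $\lesssim m^{-1/2}$. The Lipschitz property of $a$ and Chebyshev's inequality give $\|\hat\Sigma^l-\Sigma^l\|\lesssim m^{-1/2}$. The square roots differ by at most $\|\hat\Sigma^l-\Sigma^l\|/\sqrt\lambda$. Since $H^l=G^l(\hat\Sigma^l)^{1/2}$, the matrix $H^l-\bar H^l$ also has entries $\lesssim m^{-1/2}$.

This induction includes the output layer. It also shows that the first $m$ rows of each $O^l$ have norm $\lesssim m^{-1/2}$.

*Backward pass.* The matrix $U^{l-1}$ consists of the first $m$ rows of
$$\frac\sigma{\sqrt{m_l}}\Big[(\tilde V^l)^TB^l+O^l(G^l-G'^l)^TB^l\Big].$$
For $2\le l<L$, take a polar decomposition $\sigma B^l/\sqrt m=Q^l(\hat\Gamma^{l-1})^{1/2}$. With $\tilde W^l$ denoting the first $m$ columns of $\tilde V^l$, set
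$$\bar U^{L-1}=\sigma(\tilde W^L)^T\mathbf 1^T,\qquad\bar U^{l-1}=(\tilde W^l)^TQ^l(\Gamma^{l-1})^{1/2}.$$
By (12), $Q^l$ depends only on $V^1$, the $G$'s and $\tilde V^{l+1},\dots,\tilde V^L$. Hence all $\bar H^l,\bar U^l$ are independent and have the required laws.

We show by downward induction that $U^l-\bar U^l$ has entries $\lesssim m^{-1/2}$. For $l=L-1$, this follows from the row bound on $O^L$. If it holds for $l$, then
$$\sum_\alpha|B^l_\alpha-\bar B^l_\alpha|\lesssim\sqrt m ,$$
where for ReLU the counting bound controls the rows with different signs. Thus $\|\hat\Gamma^{l-1}-\Gamma^{l-1}\|\lesssim m^{-1/2}$.

Moreover, $\|(G^l)^T\bar B^l\|\lesssim\sqrt m$, because $\bar U^l$ is centered Gaussian and independent of $G^l$. By the last display, the same bound holds with $B^l$ in place of $\bar B^l$. It holds for $(G'^l)^TB^l$ because $G'^l$ is independent of $\theta_0$. The row bound on $O^l$ now completes the induction step. We also obtain that the rows of $Q^l$ have norm $\lesssim m^{-1/2}$.

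*Features.* Let $\bar\psi$ be the features built from $\bar H,\bar U$. We have shown that $|\psi|+|\bar\psi|\lesssim1$ and $\int|\psi-\bar\psi|\,d\mu_m\lesssim m^{-1/2}$.

The feature of $b^L$ is constant. On every other block, the average of a function of $\bar\psi$ is an average of empirical means of $m$ i.i.d. terms. To see this, split an $m\times m$ block into cyclic diagonals and split $W^1$ into columns. Chebyshev's inequality now gives Lemma 1(a).

For (b), we use [20, Example 19.7 and Cor. 19.35]. Suppose a class of functions depends Lipschitz-continuously on a parameter in a bounded subset of Euclidean space, with square-integrable envelope and Lipschitz constant. Then the expected uniform error of its empirical means over $m$ samples is $O(m^{-1/2})$. The integrand of $K_R$ has envelope $|\psi|^2$ and Lipschitz constant $C|\psi|^4$ in $R$, so this proves (b) for $\bar\psi$. The $L^1$ bound above transfers it to $\psi$.

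*Proof of (c).* Let $\mathcal G$ be generated by $V^1$, the $G$'s, $\tilde V^L$, and $(Q^l)^T\tilde V^l$ for $2\le l<L$. By (12), it determines all $H^l,U^l$. With fresh standard Gaussian matrices $\Xi^l$, put
$$\hat V^l=\tilde V^l+Q^l\big(\Xi^l-(Q^l)^T\tilde V^l\big).$$
Conditioning from $l=L-1$ downwards shows that the $\hat V^l$ are independent standard Gaussian matrices, jointly independent of $\mathcal G$. Each $V^l$ is determined by $\mathcal G$ and $\hat V^l$, and
$$V^ly=G^l(O^l)^Ty+Q^l\big((Q^l)^T\tilde V^l-\Xi^l\big)\Pi^ly+\hat V^l\Pi^ly .$$
The first two terms have entries $\lesssim\|y\|$ for every $y$. If $y$ is determined by $\mathcal G$ and $\hat V^2,\dots,\hat V^{l-1}$, the last term has conditionally Gaussian entries of variance at most $\|y\|^2$.

Apply this to $y=\sigma m^{-1/2}a'(h^{l-1})\odot J^{l-1,p}z$, extended by a zero. A union bound and induction on $l$ give (c).

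*Conditional variances.* Given the preceding layers, $H^l_{\alpha i}$ has variance $\hat\Sigma^l_{ii}$, where $\hat\Sigma^1=\Sigma^1$. Given $V^1$, the $G$'s and $\tilde V^{l+2},\dots,\tilde V^L$, Eq. (12) shows that $U^l_{\alpha i}$ is Gaussian with variance $(1-|O^{l+1}_\alpha|^2)\hat\Gamma^l_{ii}$, where $\hat\Gamma^{L-1}_{ii}=\sigma^2$. These variances converge in probability to positive constants, uniformly in $\alpha$. ∎

In the next lemma, a subscript $\theta$ denotes evaluation at $\theta$, and $\Delta$ denotes the change from $\theta_0$ to $\theta$.

**Lemma 5.** *Assume the bounds of Lemma 4(a), fix an input, and let $\mathcal R=\|\theta-\theta_0\|\le\sqrt m$. For ReLU, let $\mathcal S_l$ be the set of neurons in layer $l$ at which $a'$ has changed. For smooth $a$, let $\mathcal S_l=\emptyset$. Put $k=\max_l|\mathcal S_l|$. Then $\|B_\theta^l\|\lesssim\sqrt{m_l}$,*
$$\|\Delta h^l\|\lesssim\mathcal R,\qquad\|\Delta U^l\|+\|\Delta B^l\|+\sqrt m\,\|\Delta\phi\|\lesssim\mathcal R+\sqrt k,$$
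*and*
$$|\Delta f-\phi\,\Delta\theta|\lesssim m^{-1/2}\Big(\mathcal R^2+\sum_{l<L}\sum_{\alpha\in\mathcal S_l}|\Delta h^l_\alpha|\Big).\tag{13}$$
*Lemma 1(b) holds. For smooth $a$, the map $\theta\mapsto\phi_\theta$ has Lipschitz constant $\lesssim(1+\mathcal R)/\sqrt m$ on the ball of radius $\mathcal R$.*

**Proof.** We have $\|W_\theta^l\|\lesssim\sqrt m$, which gives the bound on $B_\theta^l$. The identity
$$\Delta h^l=\Delta V^lZ^l+\sigma W_\theta^l\Delta A^{l-1}/\sqrt{m_{l-1}}$$
gives $\|\Delta h^l\|\lesssim\mathcal R$. Next,
$$\Delta U^l=\frac\sigma{\sqrt{m_{l+1}}}\Big[(\Delta W^{l+1})^TB_\theta^{l+1}+(W^{l+1})^T\Delta B^{l+1}\Big],\tag{14}$$
and $\Delta B^l=a'(h_\theta^l)\odot\Delta U^l+\Delta a'(h^l)\odot U^l$. The last term has norm $\lesssim\mathcal R+\sqrt k$. Downward induction from $\Delta B^L=0$ bounds $\Delta U^l$ and $\Delta B^l$. The product form of the features then bounds $\Delta\phi$.

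For ReLU, a sign change requires $|h^l_\alpha|\le m^{-1/3}$ or $|\Delta h_\alpha^l|>m^{-1/3}$. Hence $k\lesssim(1+\mathcal R^2)m^{2/3}$, and Lemma 1(b) follows for both types of activation. For the Lipschitz bound, repeat the smooth argument from any base point $\theta$ in the ball, using $\|U_\theta^l\|_\infty\lesssim1+\mathcal R$.

Finally, telescoping the quantities $\langle B^l,\Delta h^l\rangle/\sqrt{m_l}$ gives
$$\Delta f-\phi\,\Delta\theta=\sum_{l<L}\left[\frac{\langle U^l,\Delta A^l-a'(h^l)\odot\Delta h^l\rangle}{\sqrt m}+\frac{\sigma\langle B^{l+1},\Delta W^{l+1}\Delta A^l\rangle}{\sqrt{m\,m_{l+1}}}\right].$$
The second summand is $\lesssim\mathcal R^2/\sqrt m$. In the first, the $\alpha$-th entry of $\Delta A^l-a'(h^l)\odot\Delta h^l$ is bounded by $C|\Delta h_\alpha^l|^2$ for smooth $a$, and by $|\Delta h_\alpha^l|1_{\alpha\in\mathcal S_l}$ for ReLU. This proves (13). ∎
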